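# GENERALIZED PROGRAMMING WITH A NEARLY OPTIMAL NUMBER OF SAMPLES FOR STOCHASTIC PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gaivoronski and Nazareth proved that generalized programming with sampled costs converges if the estimation errors vanish and the subproblem is solved with vanishing error along a subsequence. Their theorem gives no rate. We give rules for estimation and pricing under which neither hypothesis is needed. The master remains an ordinary linear program, without stabilization.

We assume their interiority condition, a first-stage box of diameter at most $D$, and a known bound $M^2$ on the second moment of the sampled subgradients. After $\nu$ second-stage problems have been solved, the master solution then has error $O(MD\,\nu^{-1/2}\log^{3/2}(\kappa\nu))$ almost surely, where $\kappa$ is a condition number of the initial grid. The corresponding finite-sample bound is optimal among all methods up to the logarithmic factor, and it has no explicit dependence on the dimensions.

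## CONTENTS

1. Introduction
2. An algorithm with linked estimates
3. Extension

References

## 1. INTRODUCTION

Wolfe's generalized programming (see Dantzig [3]) was adapted to sampled objective values by Gaivoronski and Nazareth [8]. We ask how much sampling the method needs. The problem is

$$\text{minimize } F(x)=E f(x,w)\quad\text{s.t.}\quad Ax=b,\quad x\in X_0=\{x: l\le x\le u\},\tag{1.1}$$

where $A$ is an $m\times n$ matrix with $m\ge1$, the bounds are finite, and

$$f(x,w)=\langle c(w),x\rangle+\min_{y\in Y}\{\langle q(w),y\rangle : W(w)y=h(w)-T(w)x\}.\tag{1.2}$$

Here $Y$ is a polyhedron, and the minimum is assumed finite for $x\in X_0$. An *evaluation* is the solution of (1.2) for one pair $(x,w)$. It yields $f(x,w)$ and, through the second-stage multipliers, a subgradient $\xi(x,w)$ of $f(\cdot,w)$ at $x$. The optimal value of (1.1) is $F^*$. All norms are Euclidean.

The method keeps a list of *columns* $(x^j,G_j)$, each consisting of a grid point and a cost. It alternates between two problems.

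**Master:**

$$z=\min\Big\{\sum_j\lambda_jG_j:\ \sum_j\lambda_jAx^j=b,\ \ \sum_j\lambda_j=1,\ \ \lambda\ge0\Big\}.\tag{1.3}$$

A solution gives the feasible point $\bar x=\sum_j\lambda_jx^j$. Any optimal multiplier $\pi$ of the first constraint satisfies

$$z\le G_j-\langle\pi,Ax^j-b\rangle\quad\text{for every column.}\tag{1.4}$$

**Subproblem:** obtain a new grid point by approximately minimizing

$$\varphi(x,\pi)=F(x)-\langle\pi,Ax-b\rangle,\qquad x\in X_0.\tag{1.5}$$

Theorem 1 of [8] gives $F(\bar x^k)\to F^*$ almost surely under three hypotheses:

1. The images under $A$ of the initial grid points contain $b$ in the interior of their convex hull.
2. The cost errors at the newest point and at the points of positive weight tend to zero.
3. The error in solving (1.5) tends to zero along a subsequence.

In the sampling rules proposed there, the number of evaluations per grid point tends to infinity. Later work bears on this cost in three ways.

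a) In dual form, the method with exact pricing is Kelley's cutting-plane method. The usual packing bound for accuracy $\Delta$ is of order $\Delta^{-m}$ iterations (Lan [12, Proposition 1]), and exponential dependence on the dimension does occur (Nesterov [18, §3.3.2]). Convergence with sampled or inexact cuts was studied by Higle and Sen [10] and by Zakeri, Philpott and Ryan [21]. Leclère's recent analysis of sampled cuts [13, §5.4] uses a fresh sample of order $\Delta^{-2}\log k$ at iteration $k$.

b) Stabilized masters need $O(\Delta^{-2})$ iterations; see Drori and Teboulle [5] and, for inexact oracles, de Oliveira and Sagastizábal [4]. Estimating each column separately to accuracy $\Delta$ then leads to a bound of order $\Delta^{-4}$ evaluations.

c) Order $\Delta^{-2}$ is necessary for any method [17]. It is attained by stochastic approximation [16] and by the single-cut proximal bundle method of Liang, Guigues and Monteiro [14]. Neither uses the master (1.3).

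We show that generalized programming reaches the order in c), up to a cubed logarithm. The master is (1.3), any optimal multipliers may be used, and the pricing step learns about the constraints only through its starting point and the vectors $A^T\pi$. The number of master iterations is polynomial in the parameters. We know of no published result of this kind for generalized programming.

The result concerns specific estimation and pricing rules. Some such restriction is unavoidable, since hypothesis 3 allows arbitrarily long runs of useless grid points. Section 2 presents the rules and the convergence theorem. Section 3 treats convex constraints.

## 2. AN ALGORITHM WITH LINKED ESTIMATES

Adding a constant to all costs does not change the solutions of (1.3), so only differences of objective values matter. The difference between two nearby points is cheap to estimate if the same observations are used at both. We therefore link the grid points in a tree, and choose them so that the sum of the squared edge lengths is small.

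For an integer $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{\ell(k)}$. The *chain* of $k$ is $k,k^-,(k^-)^-,\dots,0$. Each link deletes the last nonzero binary digit.

The initial points $\tilde x^1,\dots,\tilde x^J$ and the positive constants $D,\delta,M$ are those of Theorem 1 below, and are assumed known. Put

$$\kappa=3\|A\|D/\delta,$$

and let $B$ be the least power of two with $B\ge\kappa^2$. Assumption 1 of the theorem gives $2\delta\le\|A\|D$. Hence $\kappa\ge6$ and $64\le B<2\kappa^2$.

The algorithm works in *stages*. A stage is specified by a feasible point $x^0$, a radius $R\in(0,D]$, a power of two $N$, and a positive integer $L$ such that

$$9L^3\le N\le 2^L/B.\tag{2.1}$$

This forces $L\ge15$. Define

$$K=NB,\qquad \varepsilon=MR\sqrt{L^3/N},\qquad \theta=\frac{\varepsilon}{L},\qquad \beta=\frac{\varepsilon K}{LR^2}.$$

We shall use the consequences

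$$K\le2^L,\qquad 3\varepsilon\le MD,\qquad \frac{BM^2}{\beta}=\frac{\varepsilon}{L^2},\qquad \frac{M^2}{\theta^2}=\frac{N}{LR^2}.\tag{2.2}$$

Let $P_C$ be the projection onto $C=\{x\in X_0:\|x-x^0\|\le R\}$. For $R=D$ this is the projection onto the box. Let $\chi$ be the odd function with $\chi(t)=\ln(1+t+t^2/2)$ for $t\ge0$. Every new observation of $w$ is drawn independently of the past.

**Step 1 (Initialize).** Start with the columns $(\tilde x^j,MD)$, $j=1,\dots,J$, and $(x^0,G_0)$, where $G_0=0$. Set $k=0$ and go to Step 3.

**Step 2 (Form estimate).** Put $d_k=\|x^k-x^{k^-}\|$ and $s_k=\lfloor M^2d_k^2/\theta^2\rfloor$. Draw new observations $w_1,\dots,w_{s_k}$ and set

$$G_k=G_{k^-}+\theta\sum_{i=1}^{s_k}\chi\!\left(\frac{f(x^k,w_i)-f(x^{k^-},w_i)}{s_k\theta}\right).\tag{2.3}$$

The sum is empty if $s_k=0$. Add the column $(x^k,G_k)$.

**Step 3 (Solve master).** Obtain $z_k$, $\bar x^k$ and $\pi^k$ from (1.3). Ties may be broken by any measurable rule depending on the past.

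**Step 4 (Define new grid point).** If $B$ divides $k$, draw one observation $w$ and put $\xi^k=\xi(x^k,w)$. Replace this vector by zero if its norm exceeds $M\sqrt N$.

For every $k$, let $a(k)=B\lfloor k/B\rfloor$ and $g^k=\xi^{a(k)}-A^T\pi^k$. With $j=k+1$, set

$$x^{j}=P_C\Big(x^{j^-}-\frac{1}{(\ell(j)+2)\beta}\sum_{i=j^-}^{j-1}g^i\Big).\tag{2.4}$$

**Step 5 (Iterate).** Increase $k$ by one. If $k<K$, go to Step 2. Otherwise return

$$\hat x=\bar x^{K-1},\qquad \hat\pi=\frac1K\sum_{k=0}^{K-1}\pi^k.$$

The subproblem is never solved: each set of prices receives a single projection. Rule (2.4) returns to the beginning of a dyadic block and repeats the whole block as one step, with a slightly smaller step size. This reduction is what controls the lengths $d_k$, and hence the sampling effort.

Several ingredients come from earlier work.

- Playing a low-regret gradient method against a responding opponent follows Freund and Schapire [7] and Zinkevich [23].
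- Coupled differences underlie multilevel Monte Carlo [9] and recursive variance reduction [6]. Asi et al. [1] arrange them in a binary tree.
- The function $\chi$ is Catoni's [2], and subgradient truncation is used by Nazin et al. [15].
- Reusing an expensive gradient over many cheap steps is the idea of Lan's sliding method [11].
- Pulling back towards the start of a block resembles the Lookahead method [22].

The new ingredients, to our knowledge, are rule (2.4) with Lemma 1, and their combination with (1.4) to bound the sample sizes.

**Theorem 1.** *Assume the following.*

1. *The set $X_0$ has diameter at most $D$. The points $\tilde x^j$ lie in $X_0$, and $\operatorname{co}\{A\tilde x^1,\dots,A\tilde x^J\}$ contains the ball of radius $\delta$ about $b$.*
2. *The function $f(\cdot,w)$ is convex on $X_0$, and $f(x,\cdot)$ is integrable. The subgradient $\xi$ is jointly measurable, and $E\|\xi(x,w)\|^2\le M^2$ for every $x\in X_0$.*

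*Then the following statements hold.*

*(a) Suppose $C$ contains a solution of (1.1), as it does when $R=D$. With probability at least $1-5e^{-L}$, the stage uses at most $73N$ evaluations and*

$$\max_{k<K}|G_k-(F(x^k)-F(x^0))|\le3\varepsilon,\tag{2.5}$$

$$\max_{k<K}F(\bar x^k)\le F(x^0)+3\varepsilon,\tag{2.6}$$

$$F(\hat x)-F^*\le F(\hat x)-\min_{x\in C}\varphi(x,\hat\pi)\le9\varepsilon.\tag{2.7}$$

*(b) For $\rho,\alpha\in(0,1]$, one can choose $N$ and $L$ so that $9\varepsilon\le\rho MR$, $5e^{-L}\le\alpha$ and $N=O(\rho^{-2}\log^3(\kappa/(\rho\alpha)))$. In particular, for $0<\Delta\le MD$, with probability at least $1-\alpha$ one stage finds a feasible point of error at most $\Delta$ using*

$$O\!\left(\frac{M^2D^2}{\Delta^2}\log^3\frac{\kappa MD}{\alpha\Delta}\right)\tag{2.8}$$

*evaluations. The number of master iterations is at most $\kappa^2$ times a quantity of this order. The implied constants are absolute.*

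*(c) Run stages $r=r_0,r_0+1,\dots$ with $R=D$, $N=2^r$ and $L=r+\log_2B$, where $r_0$ is large enough that (2.1) always holds. Start the first stage at any feasible point, and each later stage at the preceding output. Let $\bar x_t$ be the $t$-th master solution of the whole run, and $\nu_t$ the number of evaluations made before it. Almost surely, for all sufficiently large $t$,*

$$F(\bar x_t)-F^*\le200\,MD\,\frac{(\log_2(4\kappa^2\nu_t))^{3/2}}{\sqrt{\nu_t}},\qquad \frac{t}{8\kappa^2}\le\nu_t\le5t.\tag{2.9}$$

*In particular, almost surely every accumulation point of $(\bar x_t)$ solves (1.1).*

The proof uses three lemmas. The first is deterministic and makes no assumption on how the vectors $g^k$ are generated. Put

$$V=\sum_{k=1}^{K-1}d_k^2.$$

**Lemma 1.** *For every $x\in C$, the points (2.4) satisfy*

$$\sum_{k=0}^{K-1}\langle g^k,x^k-x\rangle+\frac\beta2V\le\frac{(L+1)\beta}{2}\|x-x^0\|^2+\frac1{2\beta}\sum_{k=0}^{K-1}\|g^k\|^2.\tag{2.10}$$

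**Proof.** Consider a block $I=\{a,\dots,a+2^\ell-1\}\subset\{0,\dots,K-1\}$, where $2^\ell$ divides $a$. Define

$$\Phi_I(x)=\sum_{k\in I}\Big(\langle g^k,x^k-x\rangle-\frac{\|g^k\|^2}{2\beta}\Big)+\frac\beta2\sum_{k\in I\setminus\{a\}}d_k^2.$$

We prove by induction on $\ell$ that

$$\Phi_I(x)\le\frac{(\ell+1)\beta}{2}\|x-x^a\|^2\quad\text{for all }x\in C.\tag{2.11}$$

For $\ell=0$ this is Young's inequality.

Let $I$ be a block of length $2^{\ell+1}$ beginning at $a$, with halves $I'$ and $I''$. The second half begins at $j=a+2^\ell$, so $\ell(j)=\ell$ and $j^-=a$. With $S=\sum_{k\in I'}g^k$,

$$\Phi_I(x)=\Phi_{I'}(x^j)+\langle S,x^j-x\rangle+\Phi_{I''}(x)+\frac\beta2d_j^2.$$

The induction hypothesis gives

$$\Phi_{I'}(x^j)\le\frac{(\ell+1)\beta}{2}d_j^2,\qquad \Phi_{I''}(x)\le\frac{(\ell+1)\beta}{2}\|x-x^j\|^2.$$

The optimality condition of the projection (2.4) gives

$$\begin{aligned}\langle S,x^j-x\rangle&\le(\ell+2)\beta\langle x^j-x^a,x-x^j\rangle\\&=\frac{(\ell+2)\beta}{2}\big(\|x-x^a\|^2-\|x-x^j\|^2-d_j^2\big).\end{aligned}$$

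On adding, the terms in $d_j^2$ cancel, and $\|x-x^j\|^2$ has coefficient $-\beta/2$. This proves (2.11) for $\ell+1$.

Now take $I=\{0,\dots,K-1\}$ and use $\log_2K\le L$. ∎

For $x,x'\in X_0$, convexity gives

$$f(x',w)-f(x,w)=\int_0^1\langle\xi(x+t(x'-x),w),x'-x\rangle\,dt.$$

By Jensen's inequality and assumption 2,

$$E\big(f(x',w)-f(x,w)\big)^2\le M^2\|x'-x\|^2.\tag{2.12}$$

In particular, $F$ is $M$-Lipschitz on $X_0$.

**Lemma 2.** *Inequality (2.5) holds with probability at least $1-2e^{-L}$.*

**Proof.** Put $\Gamma_k=F(x^k)-F(x^{k^-})$ and $e_k=G_k-G_{k^-}-\Gamma_k$. Let $E_k$ denote expectation conditional on everything preceding the draws in Step 2 of iteration $k$. We claim that

$$E_k\exp(\pm e_k/\theta)\le e.\tag{2.13}$$

If $s_k=0$, then $|e_k|\le Md_k<\theta$, which suffices.

Suppose $s=s_k\ge1$. Then $M^2d_k^2/\theta^2<s+1\le2s$. We have $e^{\chi(t)}\le1+t+t^2/2$ for every real $t$. For negative $t$ this follows from

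$$(1+t+t^2/2)(1-t+t^2/2)=1+t^4/4\ge1.$$

Independence, the oddness of $\chi$ and (2.12) therefore give

$$E_k\exp\Big(\pm\frac{G_k-G_{k^-}}\theta\Big)\le\Big(1\pm\frac{\Gamma_k}{s\theta}+\frac{M^2d_k^2}{2s^2\theta^2}\Big)^s\le\exp\Big(\pm\frac{\Gamma_k}\theta+1\Big).$$

This proves (2.13).

The error $U_k=G_k-(F(x^k)-F(x^0))$ is the sum of the $e_j$ over the nonzero members of the chain of $k$. These indices are deterministic, and there are at most $L$ of them. Successive conditioning gives $E\exp(\pm U_k/\theta)\le e^L$. Since $3\varepsilon=3L\theta$, Markov's inequality yields

$$\mathbf P(|U_k|>3\varepsilon)\le2e^{-2L}.$$

Sum over the $K\le2^L$ indices. ∎

**Lemma 3.** *Let $a$ range over the $N$ indices $0,B,\dots,K-B$. With probability at least $1-3e^{-L}$,*

$$\sum_a\|\xi^a\|^2\le(L+2)M^2N,\tag{2.14}$$

$$\sum_a\big(F(x^a)-F(x)-\langle\xi^a,x^a-x\rangle\big)\le2N\varepsilon\quad\text{for all }x\in C.\tag{2.15}$$

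**Proof.** Put $\tau=M\sqrt N$. In this proof, $E_a$ conditions on everything preceding the draw of $\xi^a$.

The variable $\|\xi^a\|^2/\tau^2$ lies in $[0,1]$ and has conditional mean at most $1/N$. Since $e^t\le1+2t$ on $[0,1]$,

$$E\exp\Big(\sum_a\|\xi^a\|^2/\tau^2\Big)\le(1+2/N)^N\le e^2.$$

Hence (2.14) fails with probability at most $e^{-L}$.

The conditional mean of the untruncated vector is a subgradient of $F$ at $x^a$. Truncation changes this mean by at most $M^2/\tau$ in norm. Put $\zeta^a=E_a\xi^a-\xi^a$. Since $\|x^a-x\|\le2R$, the left side of (2.15) is at most

$$2R\tau+\sum_a\langle\zeta^a,x^a-x\rangle.$$

Define martingale differences in $\mathbb R\times\mathbb R^n$ by

$$Z_a=\frac1{\sqrt2\,\tau}\Big(\frac{\langle\zeta^a,x^a-x^0\rangle}{R},\ \zeta^a\Big).$$

They satisfy $\|Z_a\|\le\|\zeta^a\|/\tau\le2$ and $\sum_aE_a\|Z_a\|^2\le1$. For every $x\in C$,

$$\sum_a\langle\zeta^a,x^a-x\rangle=\sqrt2\,\tau\Big\langle\sum_aZ_a,\ (R,x^0-x)\Big\rangle\le2R\tau\Big\|\sum_aZ_a\Big\|.$$

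We use the Bernstein form of Pinelis's inequality [19, Theorem 3.4]. It states that martingale differences in a Euclidean space, with $\|Z_a\|\le c_0$ and $\sum_aE_a\|Z_a\|^2\le\sigma^2$, satisfy

$$\mathbf P\Big(\Big\|\sum_aZ_a\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2c_0t/3}\Big).$$

For $c_0=2$, $\sigma=1$ and $t=2L$, the right side is at most $2e^{-L}$. Outside this event, the left side of (2.15) is at most

$$(4L+2)R\tau=\frac{4L+2}{L^{3/2}}N\varepsilon\le2N\varepsilon,$$

because $L\ge15$. ∎

**Proof of Theorem 1.** (a) Lemmas 2 and 3 assume no bound on the multipliers or on $V$. We work on the intersection of their events, which has probability at least $1-5e^{-L}$.

*The master.* Every column $(x,G)$ satisfies

$$G\ge F(x)-F(x^0)-3\varepsilon.\tag{2.16}$$

For the points $\tilde x^j$ this follows from the Lipschitz bound, and for the others from (2.5). By convexity,

$$F(\bar x^k)\le F(x^0)+z_k+3\varepsilon.\tag{2.17}$$

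The values $z_k$ are nonincreasing, and $z_0\le0$ because $x^0$ is feasible. This proves (2.6).

By (2.17) and (2.2), $z_k\ge-2MD$. Applying (1.4) to the initial points gives

$$\delta\|\pi^k\|\le\max_j\langle\pi^k,A\tilde x^j-b\rangle\le MD-z_k\le3MD.$$

Consequently

$$\|A^T\pi^k\|^2\le\kappa^2M^2\le BM^2.\tag{2.18}$$

Next use (2.17) at $K-1$, the monotonicity of $z_k$, and (1.4) for the column $(x^k,G_k)$. Together with (2.5), these give, for every $k<K$,

$$F(\hat x)\le F(x^0)+z_k+3\varepsilon\le\varphi(x^k,\pi^k)+6\varepsilon.\tag{2.19}$$

*Reuse of subgradients.* Fix $x\in C$. For $a=a(k)$, the Lipschitz bound and the definition of $g^k$ give

$$\begin{aligned}\varphi(x^k,\pi^k)-\varphi(x,\pi^k)\le{}&\langle g^k,x^k-x\rangle\\&+\big(F(x^a)-F(x)-\langle\xi^a,x^a-x\rangle\big)\\&+(M+\|\xi^a\|)\,\|x^k-x^a\|.\end{aligned}\tag{2.20}$$

The chain of each $k\in[a,a+B)$ passes through $a$. An index $j$ with $a<j<a+B$ belongs to this chain exactly when $j\le k<j+2^{\ell(j)}$. Thus

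$$\sum_{k=a}^{a+B-1}\|x^k-x^a\|\le\sum_{a<j<a+B}2^{\ell(j)}d_j.$$

For $0\le\ell<\log_2B$, exactly $B/2^{\ell+1}$ of these indices have $\ell(j)=\ell$. Hence $\sum_{a<j<a+B}4^{\ell(j)}\le B^2/2$.

Apply Young's inequality in the form

$$(M+\|\xi^a\|)2^{\ell(j)}d_j\le\frac\beta4d_j^2+\frac{(M+\|\xi^a\|)^2\,4^{\ell(j)}}\beta.$$

By (2.14) and (2.2), the last terms of (2.20), summed over all $k$, total at most

$$\frac\beta4V+\frac{B^2}\beta\sum_a\big(M^2+\|\xi^a\|^2\big)\le\frac\beta4V+K\varepsilon\frac{L+3}{L^2}.\tag{2.21}$$

*Summation.* By (2.14), (2.18) and (2.2),

$$\frac1{2\beta}\sum_k\|g^k\|^2\le\frac{K(L+2)M^2+KBM^2}{\beta}\le K\varepsilon\frac{L+3}{L^2}.$$

Lemma 1 therefore bounds the sum of the first terms of (2.20) by

$$-\frac\beta2V+K\varepsilon\Big(\frac{L+1}{2L}+\frac{L+3}{L^2}\Big).$$

The middle terms total at most $2K\varepsilon$, by (2.15).

Add these bounds, divide by $K$, and use (2.19). Since $\varphi$ is affine in $\pi$ and $L\ge15$, we obtain for every $x\in C$

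$$F(\hat x)-\varphi(x,\hat\pi)+\frac{\beta V}{4K}\le\varepsilon\Big(8+\frac{L+1}{2L}+\frac{2(L+3)}{L^2}\Big)\le9\varepsilon.\tag{2.22}$$

A solution $x^*\in C$ has $\varphi(x^*,\hat\pi)=F^*$. Thus (2.22) proves (2.7).

*Number of evaluations.* The point $\hat x$ is feasible, so $F(\hat x)\ge F^*$. Taking $x=x^*$ in (2.22) therefore also gives

$$V\le36\varepsilon K/\beta=36LR^2.$$

By (2.2), $\sum_ks_k\le M^2V/\theta^2\le36N$. Step 2 uses two evaluations per observation, and Step 4 uses $N$ in total. There are at most $73N$ evaluations.

(b) Take $L=\lceil c_1\ln(\kappa/(\rho\alpha))\rceil$, and let $N$ be the least power of two with $N\ge81L^3/\rho^2$. Then $9\varepsilon\le\rho MR$ and

$$NB\le324\kappa^2L^3/\rho^2.$$

Since $\kappa\ge6$, a sufficiently large absolute constant $c_1$ ensures both $NB\le2^L$ and $5e^{-L}\le\alpha$. For (2.8), take $R=D$ and $\rho=\Delta/(MD)$. The number of iterations is $K\le2\kappa^2N$.

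(c) Apply (a) to each stage, conditionally on the earlier ones. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely only finitely many stages fail. Each of those uses finitely many evaluations.

Hence, for all large $r$ and every iteration $t$ of stage $r$,

$$2^{r-1}\le\nu_t\le147\cdot2^r,\qquad B2^{r-1}\le t\le B2^{r+1}.$$

Since $64\le B<2\kappa^2$, these imply the second assertion of (2.9).

Write $\varepsilon_r$ for the value of $\varepsilon$ in stage $r$. Then $\varepsilon_{r-1}\le\sqrt2\,\varepsilon_r$. By (2.7) for stage $r-1$ and (2.6) for stage $r$,

$$F(\bar x_t)-F^*\le9\varepsilon_{r-1}+3\varepsilon_r\le16\,MD\,(\log_2(2^rB))^{3/2}\,2^{-r/2}.$$

Finally, $2^rB\le4\kappa^2\nu_t$ and $16\sqrt{147}<200$. This proves (2.9). The statement on accumulation points follows because the feasible set is closed and $F$ is continuous. ∎

Let us examine the assumptions and the bound. Assumption 1 is the first hypothesis of [8], with a name given to the radius. Assumption 2 is the usual moment condition of stochastic approximation [16]. It does not require bounded subgradients, or a finite variance of $f(x,w)$ itself.

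Inequality (2.5) takes the place of the second hypothesis of [8], and it is now a conclusion. The initial points $\tilde x^j$ need no sampling. The third hypothesis is not used, yet for $R=D$ inequality (2.7) shows that the averaged multipliers nearly solve the Lagrangian dual.

The factor $M^2D^2/\Delta^2$ in (2.8) cannot be reduced. We recall the classical argument (compare [17]), to show that it also covers methods which reuse observations. Take $X_0=[-1,1]^2$, so that $D=2\sqrt2$, and impose $x_2=0$. Let

$$f(x,w)=\min\{y:y=Mwx_1,\ |y|\le M\},$$

where $w\in\{-1,1\}$ has mean $\eta$ or $-\eta$, with $\eta=1/(4\sqrt\nu)$.

The two laws of $\nu$ observations have relative entropy $\nu\eta\ln\frac{1+\eta}{1-\eta}\le3/16$. By Pinsker's inequality, their total variation distance is less than $1/3$. Under one of them, any method using at most $\nu$ observations fails to give $x_1$ the optimal sign with probability at least $1/3$. Its error is then at least $M\eta\ge MD/(12\sqrt\nu)$.

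Better bounds hold when $F$ grows away from the solution set $X^*$. We use the familiar device of restarting on shrinking balls; see Xu, Lin and Yang [20].

**Theorem 2.** *In addition to assumptions 1 and 2, suppose that*

$$F(x)-F^*\ge\mu\operatorname{dist}(x,X^*)^\gamma$$

*for all feasible $x$, with known $\mu>0$ and $\gamma\ge1$. For $0<\Delta<\mu D^\gamma$ and $\alpha\in(0,1]$, put*

$$S=\Big\lceil\frac1\gamma\log_2\frac{\mu D^\gamma}{\Delta}\Big\rceil,\qquad \Lambda=1+2^\gamma M\mu^{-1/\gamma}\Delta^{1/\gamma-1}.$$

*With probability at least $1-\alpha$, a sequence of $S$ stages finds a feasible point of error at most $\Delta$ using $O(S\Lambda^2\log^3(\kappa\Lambda S/\alpha))$ evaluations.*

**Proof.** Put $R_r=2^{-r}D$. For $r=0,\dots,S-1$, run a stage of radius $R_r$. Start the first at any feasible point and each later one at the preceding output. Choose the parameters by Theorem 1(b), with $\rho=1/\Lambda$ and failure probability $\alpha/S$.

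For $r<S$ we have $R_r>(\Delta/\mu)^{1/\gamma}$. The definition of $\Lambda$ then gives

$$\rho MR_r\le\mu R_{r+1}^\gamma.$$

Suppose stage $r$ starts within distance $R_r$ of $X^*$, as stage $0$ does. If it succeeds, its output has error at most $\mu R_{r+1}^\gamma$. By the growth condition, this output is within distance $R_{r+1}$ of $X^*$.

By induction and a union bound, all stages succeed with probability at least $1-\alpha$. The final error is at most $\mu R_S^\gamma\le\Delta$. Summing the evaluation counts completes the proof. ∎

For quadratic growth, the dependence on accuracy is $1/\Delta$ up to logarithms. For $\gamma=1$ it is polylogarithmic in $1/\Delta$. These orders are possible because the master needs only differences of costs.

## 3. EXTENSION

As in Section 3 of [8], consider

$$\text{minimize }Ef(x,w)\quad\text{s.t.}\quad p(x)\le0,\quad x\in X_0,\tag{3.1}$$

where $X_0$ is now any compact convex set, and $p=(p_1,\dots,p_m)$ can be evaluated exactly.

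Replace the first constraint of the master by $\sum_j\lambda_jp(x^j)\le0$. Take its multipliers nonnegative, and put

$$\varphi(x,\pi)=F(x)+\langle\pi,p(x)\rangle,\qquad g^k=\xi^{a(k)}+\sum_i\pi_i^k\,p_i'(x^k),$$

where $p_i'(x)$ is a subgradient of $p_i$ at $x$.

**Theorem 1a.** *Assume the following.*

1. *The set $X_0$ has diameter at most $D$, and a known point $\tilde x\in X_0$ satisfies $p_i(\tilde x)\le-\delta<0$ for all $i$.*
2. *Each $p_i$ is convex, with a measurable subgradient satisfying $\|p_i'(x)\|\le H$ on $X_0$, where $H$ is known.*
3. *The function $f$ satisfies assumption 2 of Theorem 1.*

*Use $\tilde x$ in place of the points $\tilde x^j$, and put $\kappa=\max\{6,3HD/\delta\}$. Then Theorem 1(a)–(c) holds for (3.1). Under its growth condition, so does Theorem 2.*

**Proof.** Lemmas 1–3 do not involve the constraints. In the rest of the proof, the constraints enter in four places.

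First, master solutions are feasible, now by convexity of $p$.

Second, (1.4) becomes $z\le G_j+\langle\pi,p(x^j)\rangle$, which gives (2.19) as before. Applied to $\tilde x$, it gives $\delta\sum_i\pi_i^k\le MD-z_k\le3MD$. Hence $\|\sum_i\pi_i^kp_i'(x^k)\|\le\kappa M$, which replaces (2.18).

Third, (2.20) remains true because $\pi^k\ge0$ implies

$$\langle\pi^k,p(x^k)-p(x)\rangle\le\Big\langle\sum_i\pi_i^kp_i'(x^k),\,x^k-x\Big\rangle.$$

Fourth, a solution now satisfies $\varphi(x^*,\hat\pi)\le F^*$. This inequality suffices for both uses of (2.22). ∎

We close with three remarks.

a) *Purging grid points.* The proof needs only the initial points, the newest column, and monotonicity of $z_k$. Any other column may be discarded, provided those of positive weight in the preceding master solution are kept. Steps 2 and 4 need $x^j$, $G_j$ and $\sum_{i<j}g^i$ only on the current chain, which has at most $L+1$ members.

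b) *Additional columns.* Points of $X_0$ found by random search or by accurate pricing may be added at any time, provided their costs satisfy (2.16). The conclusions are unchanged, apart from the work spent on those points.

c) *Remaining gaps.* We do not know whether the factor $\log^3$ in (2.8) can be removed. Near-optimality is claimed only for the number of evaluations. The bound on master iterations carries the additional factor $\kappa^2$, and $\kappa$ can grow with the dimensions.
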